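\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\slope}{|\partial f|}
\newcommand{\tp}{\mathrm{T}}

\title{Exact Convergence Rates and Limit Directions of Alternating Minimization Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The Kurdyka-\L ojasiewicz (KL) theory bounds the error of alternating minimization (AM) methods for training deep neural networks, and of many other descent methods, only from above. We determine the true rates. To a subanalytic function, possibly non-smooth and non-convex, and a limit point we attach a finite set of rational numbers that does not depend on the algorithm. Under non-monotone $j$-step sufficient decrease conditions, every convergent run either is R-linear or has errors of exact orders $k^{-l/(l-2)}$ in value and $k^{-1/(l-2)}$ in distance, for some $l>2$ in this set. Every such $l$ occurs. The KL bound can be too pessimistic for all runs, but it is attained at strict local minimizers. Near any local minimizer of an analytic function whose KL exponent exceeds $\frac12$, every continuous method of this type has sublinear runs. Finally, we settle the analogue of Thom's gradient conjecture for sublinear runs of cyclic AM: it holds for a pattern of block interactions if and only if the pattern is consistently ordered in the sense of Young.
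\end{abstract}

\noindent Alternating minimization; Exact convergence rate; Non-monotone $j$-step sufficient decrease; Gradient conjecture

\section{Introduction}
\label{sec:1}
Alternating minimization (AM) methods train a deep neural network (DNN) by giving each layer its own auxiliary variables and updating one block at a time. They include block coordinate descent (BCD) \cite{Carreira2014,Zeng2019} and the alternating direction method of multipliers (ADMM) \cite{Taylor2016,Zeng2021}. As for most non-convex splitting methods \cite{Attouch2009,Attouch2013,Bolte2014}, their analysis rests on the Kurdyka-\L ojasiewicz (KL) property. Xu, Bao and Xing \cite{Xu2022} treated them together under a non-monotone $j$-step decrease condition, called A1. They proved that the objective values converge R-linearly if the KL exponent $\theta$ is at most $\frac12$, and at the rate $\mathcal{O}(k^{-1/(2\theta-1)})$ otherwise. They also showed that a stronger condition, called A2, would give linear convergence for every $\theta$, and they left its verification open.

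These results are upper bounds. They do not tell how fast a run really converges, or whether $\theta$ is the quantity that decides this. We answer both questions for the following class of sequences. Fix $p>1$, $j\in\mathbb{N}_+$ and $c>0$, and suppose that for all $k\geq k_0$ the values $f(X_k)$ are finite and
\begin{itemize}
\item[]\textbf{D1.} $\quad c\,{\rm dist}(\mathbf{0},\partial f(X_{k+j}))^{\frac{p}{p-1}}\leq f(X_k)-f(X_{k+j})$,
\item[]\textbf{D2.} $\quad c\max_{1\leq i\leq j}\Vert X_{k+i}-X_k\Vert^{p}\leq f(X_k)-f(X_{k+j})$.
\end{itemize}
AM-type methods have $p=2$, and then D1 is A1. Condition D2 is the $j$-step form of the usual sufficient decrease inequality. Lower bounds need some condition of this kind, because D1 alone allows arbitrarily fast convergence. Both conditions follow from the hypotheses H1 and H2 of \cite{Attouch2013}.

Recent work on rates has mainly extended the upper bounds \cite{Bento2026} or computed $\theta$ for particular models \cite{Elhishi2026,Josz2026,Li2018}. Exact sublinear rates are known in special cases, such as certain alternating projections \cite{Ochiai2024}, and limit directions of gradient descent have been studied at nondegenerate minimizers \cite{Begout2026}. Much more is known for the gradient flow of a real analytic function. In their proof of Thom's gradient conjecture, Kurdyka, Mostowski and Parusi\'nski \cite{KMP2000} showed that a convergent trajectory has a limit direction, and that along it $f-f(\hX)$ is asymptotic to a multiple of $\Vert X-\hX\Vert^l$ for one of finitely many characteristic exponents $l$. Choi and Hung \cite{Choi2024} obtained directions and rates for nonlinear evolution equations, and non-oscillation of analytic gradient trajectories is proved in the preprint \cite{Nonosc2026}. These results concern smooth functions and motion that is asymptotically along the gradient. An AM step may stay at a fixed angle to the gradient, and DNN objectives are often non-smooth.

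This paper makes three contributions.
\begin{itemize}
\item Theorem \ref{thm:1} classifies the rates of all convergent sequences that satisfy D1 and D2 for a subanalytic $f$. Such a sequence converges either R-linearly or at an exact power rate. The possible powers are given precisely by a finite set $\Sigma(f,\hX)$, which we call the rate spectrum. The theorem supplies matching lower bounds, and it can strictly improve the KL upper bound.
\item Theorem \ref{thm:2} shows that sublinear rates cannot be avoided at strict local minimizers, or at arbitrary local minimizers of analytic functions, when the exponent $\frac12$ fails. In these cases A2 cannot hold for all starting points.
\item Theorem \ref{thm:3} identifies the block patterns for which sublinear runs of cyclic AM always have a limit direction and an asymptotic constant. They are the consistently ordered patterns of Young \cite{Young1954}. Two blocks are always consistently ordered, while three blocks can spiral on a strictly convex quartic polynomial.
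\end{itemize}

Sect. \ref{sec:2} collects definitions and the facts that we use from subanalytic geometry. Sect. \ref{sec:3} lists algorithms that satisfy D1 and D2. The theorems are stated and proved in Sect. \ref{sec:4}, and Sect. \ref{sec:5} concludes.

\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} All variables are collected in a vector $X\in\R^d$ with Euclidean norm $\Vert X\Vert$. The limiting subdifferential \cite{Rockafellar1998} is $\partial f$, and $\slope(X)\coloneqq{\rm dist}(\mathbf{0},\partial f(X))$, which is $+\infty$ if $\partial f(X)=\emptyset$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants, and $a_k\sim b_k$ if $a_k/b_k\to1$. The same symbols are used for functions of $r\downarrow0$. Positive constants $c'$ and $C$ may change from line to line. R-linear convergence means an error of $\mathcal{O}(\eta^k)$ with $\eta\in(0,1)$, and it includes finite termination.

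\begin{defn}[Subanalytic function \cite{Dries1996}]
We call $f:\R^d\to\R\cup\{+\infty\}$ subanalytic if it is proper and lower semicontinuous and its graph is a subanalytic subset of $\R^{d+1}$. Sums, products and compositions of real analytic and continuous semialgebraic functions are examples.
\end{defn}

\begin{defn}[KL exponent \cite{Li2018}]
The function $f$ has KL exponent $\theta\in[0,1)$ at $\hX$ if $\slope(X)\geq c'(f(X)-f(\hX))^\theta$ whenever $\Vert X-\hX\Vert$ is small and $f(X)-f(\hX)$ is small and positive.
\end{defn}

\begin{defn}[Rate spectrum]\label{defn:spec}
The rate spectrum $\Sigma(f,\hX)$ is the set of all $l>1$ for which there is a sequence $Y_n\to\hX$, $Y_n\neq\hX$, with
\begin{equation}\label{eqn:witness}
f(Y_n)-f(\hX)\asymp\Vert Y_n-\hX\Vert^{l},\qquad \slope(Y_n)=\mathcal{O}(\Vert Y_n-\hX\Vert^{l-1}).
\end{equation}
\end{defn}
This is a non-smooth version of the characteristic exponents of \cite{KMP2000}. It is invariant under local analytic changes of coordinates. If $\theta$ is a KL exponent at $\hX$, then \eqref{eqn:witness} gives $1-1/l\leq\theta$.

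\begin{defn}[Consistent ordering \cite{Young1954}]
A graph $\mathcal{G}$ on $\{1,\ldots,m\}$ is consistently ordered if there are integers $\lambda_1,\ldots,\lambda_m$ such that $\lambda_{i'}-\lambda_i=1$ for every edge $\{i,i'\}$ with $i<i'$. Equivalently, every cycle has as many increasing edges as decreasing ones.
\end{defn}

We say \emph{definable} for globally subanalytic. Bounded subanalytic sets are definable, and so is every set described by a first-order formula in definable sets. Our arguments are local. Setting $f=+\infty$ outside $\{X\mid\Vert X-\hX\Vert\leq1,\ f(X)\leq f(\hX)+1\}$ makes a subanalytic $f$ definable, and does not change $\partial f$ where both inequalities are strict. We use the following facts. For F1--F3 see \cite{Dries1996,Miller1994}. F4 follows from the projection formula and the KL inequality of \cite{Bolte2007}.
\begin{itemize}
\item[]\textbf{F1.} From each member of a definable family of nonempty sets one can select a point that depends definably on the parameter. Every point in the closure of a definable set is the limit of a definable curve in the set.
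\item[]\textbf{F2.} For a definable family of maps $\gamma:I\to\R^d$ with $I\subseteq\R$, there is $\nu$ such that each $I$ splits into at most $\nu$ points and open intervals on which $\gamma$ is $C^1$ with monotone coordinates. Hence, after enlarging $\nu$, we have $\int_I\Vert\gamma'\Vert\leq\nu\sup_I\Vert\gamma\Vert$.
\item[]\textbf{F3.} A definable function of $r>0$ is a convergent Puiseux series for small $r$. So it vanishes or is $\sim ar^l$ with $a\neq0$ and $l\in\mathbb{Q}$, and it can be differentiated termwise. Only finitely many leading exponents $l$ occur in a definable family.
\item[]\textbf{F4.} Let $f$ be definable and lower semicontinuous. Along a definable curve $\gamma$ in ${\rm dom}(\partial f)$ we have $|(f\circ\gamma)'|\leq\slope(\gamma)\Vert\gamma'\Vert$ outside a finite set. Moreover, $f$ has a KL exponent at every point of its domain.
\end{itemize}

\section{Typical AM-type algorithms}
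\label{sec:3}
The following four examples satisfy D1 and D2. The third one also fixes the notation for Theorem \ref{thm:3}.

\begin{exam}[BCD for feedforward and residual networks \cite{Zeng2019}]\label{exam:1}
The two-splitting model of a network with $N$ layers, inputs $V_0$ and empirical loss $\mathcal{R}$ is
\begin{equation}\label{eqn:two}
f(X)=\mathcal{R}(V_N)+\sum_{i=1}^N\bigl(r_i(W_i)+s_i(V_i)\bigr)+\frac\gamma2\sum_{i=1}^N\Vert V_i-\sigma_i(W_iV_{i-1})\Vert^2 .
\end{equation}
It is subanalytic for the usual losses, regularizers $r_i,s_i$ and activations $\sigma_i$, including ReLU. So are the three-splitting and residual variants. Under the assumptions of \cite[Theorem 1]{Zeng2019}, it is shown there that proximal BCD converges and that, for some $a,b>0$,
\begin{equation}\label{eqn:H}
a\Vert X_{k+1}-X_k\Vert^2\leq f(X_k)-f(X_{k+1}),\qquad \slope(X_{k+1})\leq b\Vert X_{k+1}-X_k\Vert.
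\end{equation}
Thus D1 and D2 hold with $p=2$, $j=1$ and $c=\min\{a,a/b^2\}$.
\end{exam}

\begin{exam}[ADMM for feedforward networks \cite{Zeng2021}]\label{exam:2}
Let the activation be analytic. Here $X=(W,V,\Lambda,\overline V)$, and $f$ is the augmented Lagrangian plus $\sum_i\xi_i\Vert V_i-\overline V_i\Vert^2$ with $\xi_i>0$. Under the assumptions listed in \cite[Example 3.2]{Xu2022}, D1 holds with $p=2$ and $j=1$. Condition D2 follows from the descent estimate of \cite{Zeng2021} and its bound on dual increments by primal ones.

This splitting does not change the sublinear part of the spectrum. Let $\Phi(W)$ be the regularized training loss and let $Z$ collect the constraint residuals. Then $(W,Z)$ is an analytic coordinate system for $(W,V)$, and for some analytic $\Psi$,
\[
f=\Phi(W)+\langle\Lambda+\Psi(W,Z),Z\rangle+\sum_i\xi_i\Vert V_i-\overline V_i\Vert^2 .
\]
So $f$ is $\Phi(W)$ plus a nondegenerate quadratic form in the variables $(Z,\Lambda+\Psi,V-\overline V)$. Along a sequence \eqref{eqn:witness} with $l>2$, at distance $r$ from $\hX$, these variables are $\mathcal{O}(r^{l-1})$ and the form is $o(r^l)$. Hence, at a critical point, $\Sigma(f,\hX)$ and $\Sigma(\Phi,\widehat W)$ have the same elements in $(2,\infty)$.
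\end{exam}

\begin{exam}[Cyclic AM for analytic objectives]\label{exam:3}
Let $f$ be real analytic, let $X=(X^1,\ldots,X^m)$, and let $\alpha_i\geq0$. For $i=1,\ldots,m$ in turn, take
\begin{equation}\label{eqn:AM}
X^i_{k+1}\in\operatorname*{argmin}_Z\ f(X^1_{k+1},\ldots,X^{i-1}_{k+1},Z,X^{i+1}_k,\ldots,X^m_k)+\frac{\alpha_i}2\Vert Z-X^i_k\Vert^2 .
\end{equation}
We call a run \emph{regular} if $X_k\to\hX$ and the diagonal blocks of $H=\nabla^2f(\hX)$ satisfy $H_{ii}+\alpha_iI\succ0$. The subproblems are then strongly convex near $\hX$, which gives the first inequality in \eqref{eqn:H} for large $k$.

Let $M$ be the block lower triangular part of $H$, diagonal included, plus ${\rm diag}(\alpha_iI)$. Put $\Delta_k=X_{k+1}-X_k$ and $r_k=\Vert X_k-\hX\Vert$. Expanding the optimality conditions of \eqref{eqn:AM} gives $\nabla f(X_k)=-M\Delta_k+\mathcal{O}((r_k+\Vert\Delta_k\Vert)\Vert\Delta_k\Vert)$. Hence $\nabla f(\hX)=\mathbf{0}$, and $\Vert\Delta_k\Vert=\mathcal{O}(r_k)$ because $M$ is invertible. Therefore
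\begin{equation}\label{eqn:lin}
\nabla f(X_k)=-M\Delta_k+\mathcal{O}(r_k\Vert\Delta_k\Vert),
\end{equation}
and the second inequality in \eqref{eqn:H} follows.
\end{exam}

\begin{exam}[Other descent methods]\label{exam:4}
Inequalities \eqref{eqn:H} hold for the proximal point, forward-backward and proximal alternating linearized methods \cite{Attouch2009,Attouch2013,Bolte2014}. If the subgradient is bounded only by the sum of the last $j$ step lengths, as for essentially cyclic block rules, then D1 and D2 hold with this $j$ by the Cauchy-Schwarz inequality. The cubic regularization of Newton's method \cite{Nesterov2006} satisfies them with $p=3$.
\end{exam}

\section{Theoretical analysis}
\label{sec:4}
We begin with the classification of rates.
\begin{thm}\label{thm:1}
Let $f$ be subanalytic and $\hX\in{\rm dom}(f)$. Then $\Sigma(f,\hX)$ is a finite set of rational numbers. The union of these sets is still finite when $\hX$ ranges over a bounded set on which $f$ is bounded.

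Suppose that $\{X_k\}$ satisfies D1 and D2, has $\hX$ as an accumulation point, and satisfies $f(X_k)\to f(\hX)$. Then $X_k\to\hX$, and exactly one of the following holds:
\begin{itemize}
\item[(i)] $\{f(X_k)\}$ and $\{X_k\}$ converge R-linearly;
\item[(ii)] there is $l\in\Sigma(f,\hX)$ with $l>p$ such that
\begin{equation}\label{eqn:rate}
f(X_k)-f(\hX)\asymp k^{-\frac{l(p-1)}{l-p}},\qquad \Vert X_k-\hX\Vert\asymp k^{-\frac{p-1}{l-p}} .
\end{equation}
\end{itemize}
Conversely, for every $l\in\Sigma(f,\hX)$ with $l>p$, some sequence satisfies \eqref{eqn:rate} together with D1 and D2 for some $c>0$.
\end{thm}

As in \cite{KMP2000}, we follow the ratios $f/r^l$ along the sequence. Two points differ. Lemma \ref{lem:1} obtains the exponents without smoothness, from a length estimate in the spirit of \cite{Kurdyka1998}. Lemma \ref{lem:3} shows that the ratios can cross the gaps between the exponents only downwards, and it uses nothing about the steps beyond D1 and D2.

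In all proofs we assume $\hX=\mathbf{0}$ and $f(\hX)=0$, and we write $r_k=\Vert X_k\Vert$ and $f_k=f(X_k)$. For $K>0$ put
\[
\mathcal{W}_K=\{X\mid 0<f(X)\leq\Vert X\Vert<1,\ \ \Vert X\Vert\,\slope(X)<Kf(X)\}.
\]

\begin{lem}\label{lem:1}
\begin{itemize}
\item[(i)] There is $b>0$ such that $\Vert X\Vert\,\slope(X)\geq bf(X)$ whenever $\Vert X\Vert$ and $f(X)>0$ are small.
\item[(ii)] For each $K$ there are $C_K>1$ and a finite set $\Sigma_K\subset\mathbb{Q}\cap[1,\infty)$ such that every $X\in\mathcal{W}_K$ close enough to $\mathbf{0}$ satisfies
\begin{equation}\label{eqn:band}
C_K^{-1}\leq f(X)/\Vert X\Vert^{l}\leq C_K\quad\text{for some } l\in\Sigma_K .
\end{equation}
For each $l\in\Sigma_K$ there is a definable curve $\gamma$ in $\mathcal{W}_K$ with $\Vert\gamma(r)\Vert=r$ and $f(\gamma(r))\asymp r^l$.
\item[(iii)] $\Sigma(f,\mathbf{0})=\bigcup_K\Sigma_K\setminus\{1\}$, and this set is finite.
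\end{itemize}
\end{lem}
\begin{proof}
Part (i) is a non-smooth form of the Bochnak-\L ojasiewicz inequality. If it fails, F1 gives a definable curve $\gamma\to\mathbf{0}$ along which $f$ is positive and tends to $0$, and $\Vert\gamma\Vert\,\slope(\gamma)/f(\gamma)\to0$. Parametrize it by $r=\Vert\gamma\Vert$. By F3, $\Vert\gamma'\Vert\to1$ and $r(f\circ\gamma)'/f(\gamma)$ has a positive limit. This contradicts F4.

For (ii), consider the definable family of sets
\[
I(K,r)=\{f(X)\mid X\in\mathcal{W}_K,\ \Vert X\Vert=r\}\subseteq(0,r].
\]
For $v\in I(K,r)$ select a point $\zeta(v)\in\mathcal{W}_K$ with $\Vert\zeta(v)\Vert=r$ and $f(\zeta(v))=v$, definably in $(K,r,v)$. By F4, $1\leq(Kv/r)\Vert\zeta'(v)\Vert$ for all but finitely many $v$. By F2 there is $\nu$, independent of $K$ and $r$, such that $I(K,r)$ has at most $\nu$ connected components and
\[
\int_{I(K,r)}\frac{\dif v}{v}\leq\frac Kr\int_{I(K,r)}\Vert\zeta'(v)\Vert\dif v\leq\nu K .
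\]
So the ratio of the two endpoints of any component is at most $e^{\nu K}$.

Fix $K$. For small $r$ the number of components is constant, and their upper endpoints are definable functions of $r$. By F3 each is $\sim ar^l$ with $a>0$ and $l\geq1$ rational. Let $\Sigma_K$ be the set of these exponents. Then \eqref{eqn:band} holds, F1 gives the required curves, and $|\Sigma_K|\leq\nu$.

For (iii), the curves in (ii) show that $\Sigma_K\setminus\{1\}\subseteq\Sigma(f,\mathbf{0})$. Conversely, a sequence \eqref{eqn:witness} eventually lies in $\mathcal{W}_K$ for every large $K$. By \eqref{eqn:band}, its exponent belongs to $\Sigma_K$ for every large $K$. Thus each finite subset of $\Sigma(f,\mathbf{0})$ lies in a single $\Sigma_K$, and $|\Sigma(f,\mathbf{0})|\leq\nu$.
\end{proof}

We call a pair $(X,X^+)$ an \emph{admissible step} if $f(X^+)\geq0$ and
\[
c\,\slope(X^+)^{\frac p{p-1}}\leq f(X)-f(X^+),\qquad c\Vert X^+-X\Vert^p\leq f(X)-f(X^+).
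\]
Raising these inequalities to the powers $\frac{p-1}p$ and $\frac1p$ and multiplying gives
\begin{equation}\label{eqn:angle}
c\,\slope(X^+)\Vert X^+-X\Vert\leq f(X)-f(X^+).
\end{equation}
A sequence is \emph{admissible} if all its steps are. The next lemma is the standard length estimate \cite{Attouch2009,Attouch2013}.

\begin{lem}\label{lem:2}
There are $\sigma\in(0,\frac1p]$ and $C$ such that every admissible sequence with $r_0$ and $f_0$ small enough satisfies $f_k\downarrow0$ and
\begin{equation}\label{eqn:length}
\sum_{i\geq k}\Vert X_{i+1}-X_i\Vert\leq Cf_k^{\sigma}\quad\text{for all }k\geq0.
\end{equation}
\end{lem}
\begin{proof}
By F4, $f$ has a KL exponent $1-\sigma$, and we may decrease $\sigma$ so that $\sigma\leq\frac1p$. We claim that $\Vert X_{k+1}-X_k\Vert\leq C(f_k^\sigma-f_{k+1}^\sigma)$ whenever $r_k$ and $f_k$ are small. We always have $\Vert X_{k+1}-X_k\Vert\leq(f_k/c)^{1/p}$. This proves the claim if $f_{k+1}\leq f_k/2$, and it shows that $r_{k+1}$ is small. If $f_{k+1}>f_k/2$, then \eqref{eqn:angle}, the KL inequality and concavity give
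\[
\Vert X_{k+1}-X_k\Vert\leq Cf_k^{\sigma-1}(f_k-f_{k+1})\leq C(f_k^\sigma-f_{k+1}^\sigma).
\]
By induction $r_k\leq r_0+Cf_0^\sigma$, so the claim applies to every step and \eqref{eqn:length} follows. Finally $f_k-f_{k+1}\to0$, so $\slope(X_k)\to0$, and the KL inequality gives $f_k\to0$.
\end{proof}

From now on we fix any $L>1/\sigma$ and put $K=2^L/c$ and $q_l(X)=f(X)/\Vert X\Vert^l$.

\begin{lem}\label{lem:3}
Let $l\in[p,L]$, and let $(X,X^+)$ be an admissible step with $r=\Vert X\Vert>0$ small and $f(X)\leq c(r/2)^p$. Put $r^+=\Vert X^+\Vert$.
\begin{itemize}
\item[(i)] We have $\Vert X^+-X\Vert\leq r/2$ and $q_l(X^+)\leq2^Lq_l(X)$. If $X^+\notin\mathcal{W}_K$, then $q_l(X^+)\leq q_l(X)$.
\item[(ii)] Let $A>0$ lie outside $[2^{-L}C_K^{-1},C_K]$. There is $\delta=\delta(A,l)>0$ such that $r<\delta$ and $q_l(X)\leq A$ imply $q_l(X^+)\leq A$.
\end{itemize}
\end{lem}
\begin{proof}
We have $\Vert X^+-X\Vert\leq(f(X)/c)^{1/p}\leq r/2$. So $r/2\leq r^+\leq3r/2$ and $q_l(X^+)\leq2^Lq_l(X)$.

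Suppose that $X^+\notin\mathcal{W}_K$. We may assume $f(X^+)>0$. Since $f(X^+)\leq c(r^+)^p\leq r^+<1$, we get $r^+\slope(X^+)\geq Kf(X^+)$. Put $t=\Vert X^+-X\Vert/r^+\in[0,1]$. By \eqref{eqn:angle} and convexity,
\[
\frac{f(X)}{f(X^+)}\geq1+cKt=1+2^Lt\geq(1+t)^l\geq\Bigl(\frac r{r^+}\Bigr)^l .
\]
This proves (i).

If $q_l(X)\leq A<q_l(X^+)$, then (i) gives $X^+\in\mathcal{W}_K$ and $q_l(X^+)\in(A,2^LA]$. By \eqref{eqn:band}, $q_l(X^+)$ also lies in $(r^+)^{l'-l}\,[C_K^{-1},C_K]$ for some $l'\in\Sigma_K$. For $l'=l$ this interval misses $(A,2^LA]$ by the choice of $A$. For each of the finitely many $l'\neq l$ it misses $(A,2^LA]$ once $r$ is small. This proves (ii).
\end{proof}

Fix any $\varepsilon>0$ with $\varepsilon\leq\min\{\frac14,\,c2^{-p},\,2^{-L-1}C_K^{-1}\}$, and define the \emph{slow region}
\[
\Omega=\{X\neq\mathbf{0}\mid 0\leq f(X)\leq\varepsilon\Vert X\Vert^p\}.
\]

\begin{lem}\label{lem:4}
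An admissible step that starts in $\Omega$ close enough to $\mathbf{0}$ ends in $\Omega$. An admissible sequence in $\Omega$ that converges to $\mathbf{0}$ satisfies \eqref{eqn:rate} for some $l\in\Sigma(f,\mathbf{0})$ with $l>p$.
\end{lem}
\begin{proof}
The first statement is Lemma \ref{lem:3} with $l=p$ and $A=\varepsilon$. For the second, we discard finitely many terms so that Lemmas \ref{lem:2} and \ref{lem:3} apply to all steps.

We first find $l$. By \eqref{eqn:length}, $0<r_k\leq Cf_k^\sigma$. Hence $f_k>0$ and $q_L(X_k)\to\infty$. By Lemma \ref{lem:3}(i), $X_k\in\mathcal{W}_K$ for infinitely many $k$. So there is $l\in\Sigma_K$ with
\begin{equation}\label{eqn:io}
C_K^{-1}\leq q_l(X_k)\leq C_K\quad\text{for infinitely many }k.
\end{equation}
We have $l<L$ because $q_L(X_k)\to\infty$, and $l>p$ because $q_p(X_k)\leq\varepsilon<C_K^{-1}$. In particular $l\in\Sigma(f,\mathbf{0})$.

Lemma \ref{lem:3}(ii) with $A=2C_K$ shows that $q_l(X_k)\leq2C_K$ for all large $k$. If $q_l(X_k)\leq\varepsilon$ for arbitrarily large $k$, then the same lemma with $A=\varepsilon$ gives $q_l(X_k)\leq\varepsilon$ for all large $k$, contrary to \eqref{eqn:io}. Therefore
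\begin{equation}\label{eqn:lock}
f_k\asymp r_k^{\,l}.
\end{equation}

Next we prove the upper bounds. Lemma \ref{lem:1}(i) and \eqref{eqn:lock} give $\slope(X_k)\geq c'f_k^{1-1/l}$. Hence
\[
f_k-f_{k+1}\geq c'f_{k+1}^{1+\kappa},\qquad \kappa=\frac{l-p}{l(p-1)} .
\]
We argue as in \cite{Attouch2009,Xu2022}. If $f_{k+1}\geq f_k/2$, then $f_{k+1}^{-\kappa}-f_k^{-\kappa}\geq\kappa f_k^{-1-\kappa}(f_k-f_{k+1})\geq c'$. Otherwise $f_{k+1}^{-\kappa}-f_k^{-\kappa}\geq(2^\kappa-1)f_0^{-\kappa}$. Summing gives $f_k=\mathcal{O}(k^{-1/\kappa})$.

For the lower bounds, let $n$ be large and let $k<n$ be the last index with $r_k\geq2r_n$. Then $r_k\leq2r_{k+1}<4r_n$ by Lemma \ref{lem:3}(i). By H\"older's inequality and \eqref{eqn:lock},
\[
r_n^p\leq\Vert X_n-X_k\Vert^p\leq n^{p-1}\sum_{i=k}^{n-1}\Vert X_{i+1}-X_i\Vert^p\leq\frac{n^{p-1}f_k}{c}\leq Cn^{p-1}r_n^{\,l}.
\]
Thus $r_n\geq c'n^{-(p-1)/(l-p)}$. Together with \eqref{eqn:lock}, the two estimates give \eqref{eqn:rate}.
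\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By Lemma \ref{lem:1}, the spectrum is finite and rational. If $\hX$ is taken as a further parameter, the endpoint functions in the proof of that lemma still form a definable family. By F3 they have finitely many exponents in total.

Now let $\{X_k\}$ be as in the theorem. For $k\geq k_0$ we have $f_k\geq f_{k+j}\geq f_{k+2j}\geq\cdots\to0$. So each residue class modulo $j$ is an admissible sequence. One class accumulates at $\mathbf{0}$, and by Lemma \ref{lem:2} it converges to $\mathbf{0}$. By D2 the whole sequence does.

By Lemma \ref{lem:4}, each class eventually stays in $\Omega$ or eventually stays outside $\Omega$. In the first case it satisfies \eqref{eqn:rate}. In the second case $r_k^p\leq f_k/\varepsilon$ along the class. Lemma \ref{lem:1}(i) then gives $\slope(X_k)\geq b\varepsilon^{1/p}f_k^{(p-1)/p}$, and D1 gives $f_k-f_{k+j}\geq c'f_{k+j}$. So $f_k$ and $r_k$ converge R-linearly along the class.

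If all classes are of the second kind, then (i) holds. Otherwise some class satisfies \eqref{eqn:rate} with an exponent $l>p$. For $k$ in this class and $i\leq j$, D2 gives $\Vert X_{k+i}-X_k\Vert=\mathcal{O}(r_k^{l/p})=o(r_k)$. So $r_k\asymp k^{-(p-1)/(l-p)}$ along the whole sequence. Every class is therefore of the first kind with the same $l$, and (ii) holds.

For the converse, take the curve $\gamma$ of Lemma \ref{lem:1}(ii) for $l$. Put $X_k=\gamma(r_k)$ with $r_k=k^{-(p-1)/(l-p)}$ for large $k$. By F3, $\Vert\gamma'\Vert\to1$ and $(f\circ\gamma)'\asymp r^{l-1}$. Hence $f_k-f_{k+j}\asymp r_k^l/k$. Moreover, for $i\leq j$,
\[
\Vert X_{k+i}-X_k\Vert^p\leq C\Bigl(\frac{r_k}k\Bigr)^p=C\frac{r_k^l}k,\qquad
\slope(X_{k+j})^{\frac p{p-1}}\leq Cr_k^{\frac{(l-1)p}{p-1}}=C\frac{r_k^l}k .
\]
So D1 and D2 hold for some $c>0$.
\end{proof}

For $p=2$, the rate of the values in \eqref{eqn:rate} is that of \cite[Theorem 4.1]{Xu2022} with $\theta$ replaced by $1-1/l$, and it is now two-sided. Logarithmic factors, rates such as $e^{-\sqrt k}$, and endless alternation between two powers are impossible in all examples of Sect. \ref{sec:3}. By Example \ref{exam:2}, ADMM and gradient descent on the original loss draw their sublinear rates from the same list.

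The spectrum can have several elements. For $x^4+y^6$ at the origin it is $\{4,6\}$. It can also miss the value predicted by the KL exponent. Let
\[
f=g^2,\qquad g(x,y)=y^3+x^6y+x^8 .
\]
On the $x$-axis we have $f=x^{16}$ and $\Vert\nabla f\Vert\asymp x^{14}$. So $\theta\geq\frac78$ at the origin, and the KL bound is at best $\mathcal{O}(k^{-4/3})$. On the other hand, $|g|\leq(|y|+x^2)\,\partial_yg$. With $r=\Vert(x,y)\Vert$, the inequality $r\Vert\nabla f\Vert<Kf$ therefore forces $|y|\asymp r$ and $f\asymp r^6$. Thus $\Sigma(f,\mathbf{0})=\{6\}$, and every sublinear run converging to the origin has $f(X_k)\asymp k^{-3/2}$. At the other minimizers $\nabla g\neq\mathbf{0}$, and convergence is R-linear.

The next theorem shows that a given algorithm cannot avoid the sublinear rates. For a $j$-step method it applies to every $j$th iterate.

\begin{thm}\label{thm:2}
Let $p=2$, $j=1$ and $c>0$. Let $\hX$ be a local minimizer of a subanalytic function $f$ that does not have KL exponent $\frac12$ at $\hX$.
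\begin{itemize}
\item[(i)] Suppose that $\hX$ is strict. Then $\min_{\Vert X-\hX\Vert=r}f(X)-f(\hX)\asymp r^\beta$ for some $\beta>2$, and the smallest KL exponent is $\theta=1-1/\beta$. For each $A>0$ there is $\delta>0$ with the following property. If $\{X_k\}$ satisfies D1, D2 and $f(X_k)\geq f(\hX)$ for all $k\geq0$, and
\[
0<\Vert X_0-\hX\Vert<\delta,\qquad f(X_0)-f(\hX)<A\Vert X_0-\hX\Vert^\beta,
\]
then $X_k\to\hX$ and \eqref{eqn:rate} holds with $l=\beta$. In particular, $f(X_k)-f(\hX)\asymp k^{-1/(2\theta-1)}$.
\item[(ii)] Suppose that $f$ is real analytic near $\hX$, which need not be strict. Let $T$ be a continuous map near $\hX$ with $T(\hX)=\hX$ such that every step from $X$ to $T(X)$ satisfies D1 and D2. Then every neighborhood of $\hX$ contains a point whose orbit under $T$ converges to $\hX$ and satisfies \eqref{eqn:rate} for some $l>2$.
\end{itemize}
\end{thm}
\begin{proof}
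(i) The minimum $m(r)$ of $f$ on the sphere of radius $r$ is positive and definable for small $r$. If $m(r)\geq c'r^2$, then Lemma \ref{lem:1}(i) gives the KL exponent $\frac12$. So F3 gives $m(r)\asymp r^\beta$ with $\beta>2$, and Lemma \ref{lem:1}(i) gives the KL exponent $1-1/\beta$.

Choose $L>\max\{\beta,1/\sigma\}$. We may assume $A>C_K$. For small $\delta$ we have $X_0\in\Omega$. By Lemma \ref{lem:2}, the sequence stays as close to $\mathbf{0}$ as we wish and $f_k\to0$. Since $f_k\geq c'r_k^\beta$, we get $X_k\to\mathbf{0}$. By Lemmas \ref{lem:4} and \ref{lem:3}(ii), $X_k\in\Omega$ and $f_k\leq Ar_k^\beta$ for all $k$. So Lemma \ref{lem:4} applies, and its exponent is $\beta$.

Such sequences exist for large $A$: apply the proximal point method to the restriction of $f$ to a small closed ball. Hence $\beta\in\Sigma(f,\mathbf{0})$, and no KL exponent is smaller than $1-1/\beta$.

(ii) A local analytic change of coordinates only changes the constant $c$. By the Morse lemma with parameters we may therefore assume that
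\[
f(u,v)=g(u)+\Vert v\Vert^2,\qquad u\in\R^n,
\]
where $g\geq0$ is analytic and $g(u)=\mathcal{O}(\Vert u\Vert^3)$. Since the exponent $\frac12$ fails, $n\geq1$ and $g\not\equiv0$. So there are a unit vector $e$ and $t_0>0$ with $g(te)>0$ for $0<t\leq t_0$.

Let $S=\{(u,\mathbf{0})\mid\Vert u\Vert=\rho\}$ with $\rho$ small. Then $S\subset\Omega$. Steps of $T$ near $\mathbf{0}$ are admissible. By Lemmas \ref{lem:2} and \ref{lem:4}, all orbits from $S$ stay in $\Omega$ and in the ball of radius $t_0$. Also $f\circ T^k\downarrow0$ on $S$, and the convergence is uniform by Dini's theorem.

At a point $X=(u,v)$ of these orbits we have $\Vert v\Vert^2\leq\frac14\Vert X\Vert^2$ and $\Vert T(X)-X\Vert\leq\frac12\Vert X\Vert$. So the $u$-component does not vanish on the segment from $X$ to $T(X)$. Hence the $u$-component of $T^k|_S$ is homotopic in $\R^n\setminus\{\mathbf{0}\}$ to the inclusion of the sphere. It is therefore not null-homotopic, and its image meets every ray from the origin.

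Choose $Y_k\in S$ such that $T^k(Y_k)$ has $u$-component $t_ke$ with $0<t_k\leq t_0$. Since $f(T^k(Y_k))\to0$, we get $T^k(Y_k)\to\mathbf{0}$. By \eqref{eqn:length}, for $i\leq k$,
\[
\Vert T^i(Y_k)\Vert\leq\Vert T^k(Y_k)\Vert+Cf(T^i(Y_k))^\sigma .
\]
Let $Y\in S$ be an accumulation point of $\{Y_k\}$. Passing to the limit gives $\Vert T^i(Y)\Vert\leq Cf(T^i(Y))^\sigma$ for every $i$. So the orbit of $Y$ lies in $\Omega$ and converges to $\mathbf{0}$, and Lemma \ref{lem:4} applies.
\end{proof}

For analytic $f$, the identity $\theta=1-1/\beta$ is due to Gwo\'zdziewicz \cite{Gwozdziewicz1999}. If $f$ is continuous and $A$ is large, the starting points in (i) form a nonempty open set. Since A2 implies R-linear convergence \cite[Theorem 4.2]{Xu2022}, it fails along all the runs in Theorem \ref{thm:2}, whatever its window length and constants. At a strict minimizer, a method must thus give up D1 or D2 in order to beat the KL rate from all nearby starting points. The long gradient steps of \cite{Davis2024} are an example.

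For the gradient flow, $\asymp$ can be replaced by convergence to a constant, and the direction of approach converges \cite{KMP2000}. For AM this depends on how the blocks interact.

\begin{thm}\label{thm:3}
Consider the method \eqref{eqn:AM} and a graph $\mathcal{G}$ on its blocks. Say that $f$ has pattern $\mathcal{G}$ if $\nabla^2_{ii'}f\equiv0$ whenever $i\neq i'$ are not adjacent.
\begin{itemize}
\item[(i)] Let $\mathcal{G}$ be consistently ordered and let $f$ be real analytic with pattern $\mathcal{G}$. For every regular run that does not converge R-linearly, with exponent $l$ from Theorem \ref{thm:1}, the limits
\[
\lim_{k\to\infty}k^{\frac1{l-2}}(X_k-\hX)\qquad\text{and}\qquad\lim_{k\to\infty}k^{\frac l{l-2}}\bigl(f(X_k)-f(\hX)\bigr)
\]
exist and are nonzero. In particular, $(X_k-\hX)/\Vert X_k-\hX\Vert$ converges.
\item[(ii)] If $\mathcal{G}$ is not consistently ordered, there is a strictly convex quartic polynomial $f$ with scalar blocks, pattern $\mathcal{G}$ and minimum $f(\mathbf{0})=0$ for which the following holds with all $\alpha_i=0$. From a nonempty open set of starting points the run is regular and $f(X_k)\asymp k^{-2}$, but $k^2f(X_k)$ has no limit, and $X_k/\Vert X_k\Vert$ accumulates at every point of a circle.
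\end{itemize}
\end{thm}

The proof needs a reduction to the kernel $\mathcal{K}=\ker H$. Let $M_0:\mathcal{K}\to\mathcal{K}$ be $M$ followed by the orthogonal projection onto $\mathcal{K}$. The matrix
\[
D\coloneqq M+M^{\tp}-H={\rm diag}(H_{ii}+2\alpha_iI)
\]
is positive definite, and $\langle u,M_0u\rangle=\frac12\langle u,Du\rangle$ for $u\in\mathcal{K}$.

\begin{lem}\label{lem:5}
For a regular run that does not converge R-linearly, there are an analytic map $\psi$ on a neighborhood of $\mathbf{0}$ in $\mathcal{K}$, with $\psi(u)=\mathcal{O}(\Vert\nabla f(u)\Vert)$, and points $u_k\in\mathcal{K}$ with the following properties. The function $g(u)=f(u+\psi(u))$ is $\mathcal{O}(\Vert u\Vert^3)$, we have $X_k=u_k+\mathcal{O}(\Vert u_k\Vert^2)$ and $f_k\sim g(u_k)$, and
\begin{equation}\label{eqn:reduced}
M_0(u_{k+1}-u_k)=-\nabla g(u_k)+\mathcal{O}(\Vert u_k\Vert\,\Vert\nabla g(u_k)\Vert).
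\end{equation}
\end{lem}
\begin{proof}
Put $B=I-M^{-1}H$ and $\mathcal{V}={\rm range}(I-B)=\{v\mid Mv\perp\mathcal{K}\}$. Since $M_0$ is invertible, $\R^d=\mathcal{K}\oplus\mathcal{V}$. The matrix $B$ is the identity on $\mathcal{K}$ and preserves $\mathcal{V}$. From $H=M(I-B)$ we obtain the classical identity
\[
H-B^{\tp}HB=(I-B)^{\tp}D(I-B).
\]
It shows that an eigenvector of $B$ whose eigenvalue has modulus one lies in the kernel of $H$. So $B$ has no such eigenvalue on $\mathcal{V}$.

Applying \eqref{eqn:lin} at $k$ and $k+1$ gives
\begin{equation}\label{eqn:steps}
\Delta_{k+1}=B\Delta_k+\mathcal{O}(r_k\Vert\Delta_k\Vert).
\end{equation}
In particular $\Delta_k\neq\mathbf{0}$ for large $k$, since otherwise the run terminates. Split $\Delta_k$ into its stable, kernel and unstable components. Measure them in norms in which $B$ strictly contracts the first and strictly expands the third. By \eqref{eqn:steps}, if the unstable component is the largest at some large $k$, then it remains the largest and grows geometrically, which is impossible. If the kernel component is the largest at some large $k$, then it remains the largest. If the stable component were the largest for all large $k$, the run would converge R-linearly. So the kernel component is eventually the largest. Denoting by $u_k$ the $\mathcal{K}$-component of $X_k$, we get
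\begin{equation}\label{eqn:dominate}
\Vert\Delta_k\Vert\asymp\Vert u_{k+1}-u_k\Vert,\qquad \Vert u_{k+2}-u_{k+1}\Vert\sim\Vert u_{k+1}-u_k\Vert .
\end{equation}

The form $H$ is nondegenerate on the complement $\mathcal{V}$ of its kernel. The implicit function theorem gives an analytic $\psi$ with values in $\mathcal{V}$ such that $\nabla f(u+\psi(u))\perp\mathcal{V}$ and $\psi(u)=\mathcal{O}(\Vert\nabla f(u)\Vert)=\mathcal{O}(\Vert u\Vert^2)$. Then $g(u)=\mathcal{O}(\Vert u\Vert^3)$, and $\nabla g(u)$ is the orthogonal projection of $\nabla f(u+\psi(u))$ onto $\mathcal{K}$.

Write $X_k=u_k+\psi(u_k)+e_k$ with $e_k\in\mathcal{V}$. By nondegeneracy, $\Vert e_k\Vert=\mathcal{O}(\Vert\nabla f(X_k)\Vert)=\mathcal{O}(\Vert\Delta_k\Vert)$. Project \eqref{eqn:lin} orthogonally onto $\mathcal{K}$. Since $M\mathcal{V}\perp\mathcal{K}$ and $He_k\perp\mathcal{K}$, we get
\[
M_0(u_{k+1}-u_k)=-\nabla g(u_k)+\mathcal{O}(r_k\Vert\Delta_k\Vert).
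\]
By \eqref{eqn:dominate}, $\Vert\Delta_k\Vert\asymp\Vert\nabla g(u_k)\Vert=\mathcal{O}(\Vert u_k\Vert^2)$. This proves $X_k=u_k+\mathcal{O}(\Vert u_k\Vert^2)$ and \eqref{eqn:reduced}.

Finally, $f_k=g(u_k)+\mathcal{O}(\Vert e_k\Vert^2)$ and $f_k\geq c\sum_{i\geq k}\Vert\Delta_i\Vert^2$. By \eqref{eqn:dominate}, $\Vert\Delta_k\Vert^2$ is of smaller order than this sum. Hence $f_k\sim g(u_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(i) Let $\Lambda={\rm diag}(\lambda_iI)$, where the $\lambda_i$ come from the consistent ordering. Then $M-M^{\tp}=\Lambda H-H\Lambda$, and this form vanishes on $\mathcal{K}\times\mathcal{K}$. So $M_0$ is symmetric and positive definite. We use it as the inner product of $\mathcal{K}$, so that \eqref{eqn:reduced} becomes
\begin{equation}\label{eqn:gd}
u_{k+1}=u_k-\nabla g(u_k)+\mathcal{O}(\Vert u_k\Vert\,\Vert\nabla g(u_k)\Vert).
\end{equation}
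What follows is a discrete version of the control function argument of \cite{KMP2000}. Perturbed flows are treated in a related way in \cite{Choi2024}.

In this part write $r=\Vert u\Vert$, $\omega=u/r$, $h=r^{l-2}$ and $F=g/r^l$. Decompose $r\nabla F=R\omega+P$ with $P\perp\omega$, and put $\Gamma=1+|R|+\Vert P\Vert$. Then
\[
\nabla g=rh\bigl((lF+R)\omega+P\bigr).
\]
A subscript $k$ denotes evaluation at $u_k$. By Theorem \ref{thm:1} and Lemma \ref{lem:5}, $h_k\asymp1/k$ and $F_k\asymp1$. Fix a compact interval $J\subset(0,\infty)$ whose interior contains all accumulation points of $\{F_k\}$.

Since $g=\mathcal{O}(r^3)$, we have $l\geq3$, $\nabla^2g=\mathcal{O}(r)$ and $h_k\Gamma_k=\mathcal{O}(r_k)$. Taylor expansion in \eqref{eqn:gd} gives $g(u_{k+1})=g(u_k)-(1+\mathcal{O}(r_k))\Vert\nabla g(u_k)\Vert^2$ and
\begin{align}
r_{k+1}/r_k&=1-h_k(lF_k+R_k)+\mathcal{O}(r_kh_k\Gamma_k),\label{eqn:r}\\
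\omega_{k+1}-\omega_k&=-h_kP_k+\mathcal{O}(r_kh_k\Gamma_k),\label{eqn:omega}\\
F_{k+1}-F_k&=-h_k\bigl(R_k(lF_k+R_k)+\Vert P_k\Vert^2\bigr)+\mathcal{O}(r_kh_k\Gamma_k^2).\label{eqn:F}
\end{align}

\emph{Step 1: $F_k$ converges.} For small $r$, select definably a point $r\omega(r)$ that maximizes $|R|/(1+\Vert P\Vert)$ on $\{\Vert u\Vert=r,\ F(u)\in J\}$. Along this curve,
\[
r\frac{\dif}{\dif r}F(r\omega(r))=R+\langle P,r\omega'(r)\rangle .
\]
The functions $F(r\omega(r))$ and $\omega(r)$ are bounded. By F3, the left side and $r\omega'(r)$ are bounded by a positive power of $r$. So there is $\eta\in(0,1)$ such that $|R|\leq r^\eta(1+\Vert P\Vert)$ whenever $F\in J$ and $r$ is small. In particular $\Gamma_k=\mathcal{O}(1+\Vert P_k\Vert)$, and for large $k$ \eqref{eqn:F} gives
\begin{equation}\label{eqn:Fdec}
F_{k+1}\leq F_k-\tfrac12h_k\Vert P_k\Vert^2+Cr_k^\eta h_k .
\end{equation}
The last term is summable. Hence $F_k\to a$ for some $a$ in the interior of $J$.

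\emph{Step 2: a \L ojasiewicz inequality on spheres.} For $v\in J$ let $\mu(r,v)$ be the minimum of $1$ and $\inf\{\Vert P(u)\Vert\mid\Vert u\Vert=r,\ F(u)=v\}$. Where $\mu<1$, select definably a point $r\omega(v)$ that attains the infimum. Differentiating $F(r\omega(v))=v$ gives $1\leq\mu(r,v)\Vert\omega'(v)\Vert$ outside a finite set. By F2, $\int_J\dif v/\mu(r,v)$ is bounded uniformly in $r$.

The limit $\mu_0(v)=\lim_{r\downarrow0}\mu(r,v)$ exists and is definable, and $1/\mu_0$ is integrable by Fatou's lemma. By F3 there is $\vartheta\in[\frac12,1)$ with $\mu_0(v)>|v-a|^\vartheta$ for all $v\neq a$ near $a$. For these $v$, let $\rho(v)$ be the supremum of the small $\rho$ such that $\mu(r,v)\geq|v-a|^\vartheta$ for all $r<\rho$. This function is positive and definable. After decreasing $\eta$, F3 gives $\rho(v)\geq|v-a|^{1/\eta}$ near $a$. Thus $|F_k-a|>r_k^\eta$ implies $\Vert P_k\Vert\geq|F_k-a|^\vartheta$ for large $k$. In all cases,
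\begin{equation}\label{eqn:loj}
|F_k-a|^\vartheta\leq\Vert P_k\Vert+r_k^{\eta/2}.
\end{equation}

\emph{Step 3: summation.} Fix $0<\kappa<\eta/(l-2)$, so that $r_k^\eta=o(k^{-\kappa})$. Put
\[
E_k=F_k-a+k^{-\kappa},\qquad \tau_k=\Vert P_k\Vert+k^{-\kappa/2}.
\]
By \eqref{eqn:Fdec}, $E_k-E_{k+1}\geq c'\tau_k^2/k$ for large $k$. So $E_k$ decreases to $0$ and is positive. By \eqref{eqn:loj}, $E_k^\vartheta\leq2\tau_k$. Concavity gives $E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\geq c'\tau_k/k$, and therefore $\sum_k\Vert P_k\Vert/k<\infty$.

By \eqref{eqn:omega}, $\Vert\omega_{k+1}-\omega_k\Vert=\mathcal{O}((\Vert P_k\Vert+r_k)/k)$ is summable. So $\omega_k$ converges. By \eqref{eqn:r},
\[
r_{k+1}^{2-l}-r_k^{2-l}=l(l-2)a+o(1)+\mathcal{O}(\Vert P_k\Vert).
\]
Kronecker's lemma gives $\sum_{i\leq k}\Vert P_i\Vert=o(k)$. Hence $r_k^{2-l}\sim l(l-2)ak$. Since $X_k=r_k\omega_k+\mathcal{O}(r_k^2)$ and $f_k\sim ar_k^l$, part (i) follows.

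\medskip
(ii) There is a cycle $v_0,\ldots,v_{n-1},v_n=v_0$ in $\mathcal{G}$ with $n\geq3$ and $s\coloneqq\sum_{t=0}^{n-1}{\rm sign}(v_{t+1}-v_t)\neq0$. Let $x_t$ be the variable of block $v_t$ for $t<n$, put $x_n\coloneqq-x_0$, and let $y$ collect the other variables. For a small $\epsilon>0$ define
\[
f=\cos\frac\pi n\sum_{t=0}^{n-1}x_t^2-\sum_{t=0}^{n-1}x_tx_{t+1}+\sum_{t=0}^{n-1}x_t^4+\epsilon x_0^4+\frac12\Vert y\Vert^2 .
\]
In the variables $x_t$, the eigenvalues of $H$ are $2\cos\frac\pi n-2\cos\frac{(2t+1)\pi}n\geq0$ for $0\leq t<n$. So $f$ is strictly convex. The kernel $\mathcal{K}$ is spanned by $\xi=(\cos\frac{\pi t}n)_t$ and $\chi=(\sin\frac{\pi t}n)_t$, which are orthogonal and have squared norm $n/2$.

The function $f$ is strongly convex in each single variable, so \eqref{eqn:H} holds with uniform constants on $\{f\leq1\}$. On $\mathcal{K}$ we have $f\asymp r^4$ and $\nabla f=\mathcal{O}(r^3)$, and $f\geq c'r^4$ near $\mathbf{0}$. Hence Theorem \ref{thm:2}(i) applies with $\beta=4$. It gives a nonempty open set of starting points whose runs are regular and satisfy $f_k\asymp k^{-2}$ and $r_k^2\asymp1/k$.

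The symmetric part of $M_0$ is $\cos\frac\pi n$ times the identity. The edge from $v_t$ to $v_{t+1}$ contributes ${\rm sign}(v_{t+1}-v_t)(\xi_t\chi_{t+1}-\xi_{t+1}\chi_t)$ to $\langle\xi,(M-M^{\tp})\chi\rangle$. Therefore
\[
\langle\xi,(M-M^{\tp})\chi\rangle=s\sin\frac\pi n\neq0 .
\]
Identify $\mathcal{K}$ with $\mathbb{C}$ through the normalized basis $\xi,\chi$. Then $M_0^{-1}$ is multiplication by a number $z$ with ${\rm Re}\,z>0$ and ${\rm Im}\,z\neq0$. For $u=|u|e^{\mathrm{i}\varphi}$, the identity $\sum_t\cos^4(\varphi-\frac{\pi t}n)=\frac{3n}8$ shows that the restriction of $f$ to $\mathcal{K}$ is
\[
g_4(u)=|u|^4w(\varphi),\qquad w(\varphi)=\frac4{n^2}\Bigl(\frac{3n}8+\epsilon\cos^4\varphi\Bigr).
\]
In Lemma \ref{lem:5} we have $\psi=\mathcal{O}(|u|^3)$, so $g=g_4+\mathcal{O}(|u|^6)$. Hence \eqref{eqn:reduced} reads
\begin{equation}\label{eqn:spiral}
u_{k+1}/u_k=1-z|u_k|^2\bigl(4w(\varphi_k)+\mathrm{i}w'(\varphi_k)\bigr)+\mathcal{O}(|u_k|^3).
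\end{equation}
Choose $\epsilon$ so small that ${\rm Im}(z(4w+\mathrm{i}w'))$ never vanishes. This is possible because $z$ does not depend on $\epsilon$. Then the increments $\varphi_{k+1}-\varphi_k$ eventually have one sign and size $\asymp1/k$. So $X_k/\Vert X_k\Vert$ accumulates at every point of the unit circle of $\mathcal{K}$.

It remains to show that $k^2f_k$ has no limit. Put $b_k=g_4(u_k)^{-1/2}\sim f_k^{-1/2}$. By \eqref{eqn:spiral},
\[
b_{k+1}-b_k=G(\varphi_k)+o(1),\qquad G=\tfrac12({\rm Re}\,z)\,(16w^2+w'^2)\,w^{-3/2}.
\]
If $k^2f_k$ converged, then $b_k/k$ would have a finite limit $b_*$. For each fixed $\delta>0$, the mean of the increments over $[k,(1+\delta)k]$ would then tend to $b_*$. Given $\varphi$, take a subsequence along which $\varphi_k\to\varphi$ modulo $2\pi$. Along it this mean is $G(\varphi)+\mathcal{O}(\delta)+o(1)$. Letting $\delta\to0$ gives $G\equiv b_*$. This is false, because $G(0)>G(\frac\pi2)$.
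\end{proof}

Part (i) covers all two-block methods, such as exact alternation between the weights and the auxiliary variables \cite{Carreira2014}. A forest is consistently ordered under every numbering. So (i) also covers layerwise AM for analytic models \eqref{eqn:two} with blocks $(W_i,V_i)$, in any fixed order of the layers. If $W_i$ and $V_i$ are separate blocks, then $V_{i-1}$, $W_i$ and $V_i$ form a triangle, and no order is consistent. Part (ii) shows that this pattern permits spirals, although it does not exhibit them for a particular network. It also shows that $\asymp$ in Theorem \ref{thm:1} cannot be improved to convergence of the constants, even for exact AM on convex polynomials.

\section{Conclusions}
\label{sec:5}
For subanalytic objectives, the $j$-step decrease conditions D1 and D2 determine sublinear rates from both sides. A convergent run is R-linear or has an exact power rate, and the possible powers are given by a finite spectrum that depends only on the objective and the limit point. The KL rate is attained at strict local minimizers and can be too pessimistic at non-isolated ones. When the KL exponent $\frac12$ fails at a local minimizer of an analytic model, no continuous method satisfying D1 and D2 with $p=2$ converges linearly from all nearby points. For cyclic AM, limit directions and asymptotic constants are guaranteed exactly for consistently ordered patterns.

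The constants in our estimates are not explicit. It remains open to compute the spectrum of specific deep architectures and to determine which exponent a random initialization selects.

\end{document}
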